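\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ex}{\mathrm{ex}}
\newcommand{\Lab}{\mathcal{L}}

\title{Counting Pentagons without Flag Algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Erd\H{o}s pentagon theorem says that a triangle-free graph on $n$ vertices
has at most $(n/5)^5$ cycles of length five.  It determines the Tur\'an density
$\pi(C_5;K_3)=24/625$.  The earlier proofs known to us, including a recent one
in Lean, rest on computer-generated flag-algebra certificates.  We give a
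self-contained proof of about one page, valid for every $n$.  It consists of
two counting lemmas and one application of the inequality of arithmetic and
geometric means.

The same two lemmas show that the bound is attained only by the blow-up of
$C_5$ with equal parts.  They also give an explicit form of stability: for
$0\le\varepsilon<1$, a triangle-free graph on $n$ vertices with at least
$(1-\varepsilon)(n/5)^5$ pentagons becomes a subgraph of a blow-up of $C_5$
after at most $\sqrt{3\varepsilon/2}\,n$ vertices are deleted.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Forbidding one subgraph limits the number of copies of another, and finding the
exact limit is a basic task of extremal graph theory.  For graphs $F$ and $H$,
let $\ex(n,F;H)$ be the largest number of vertex sets inducing $F$ in an
$n$-vertex graph with no subgraph isomorphic to $H$.  The corresponding
\emph{Tur\'an density} is
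\[
  \pi(F;H):=\lim_{n\to\infty}\frac{\ex(n,F;H)}{\binom{n}{|V(F)|}}.
\]
In 1984, Erd\H{o}s~\cite{erdos} asked about the case in which $F$ is the
pentagon $C_5$ and $H$ is the triangle $K_3$.  The answer, found by
Grzesik~\cite{grzesik} and independently by Hatami, Hladk\'y, Kr\'al', Norine,
and Razborov~\cite{hhknr}, is the \emph{Erd\H{o}s pentagon theorem}:
\begin{equation}\label{eq:main}
  \ex(n,C_5;K_3)\le\Bigl(\frac n5\Bigr)^5\quad\text{for all }n,
  \qquad\text{and}\qquad
  \pi(C_5;K_3)=\frac{24}{625}.
\end{equation}

The lower bound on the density comes from replacing each vertex of a pentagon
by a large independent set.  All of the difficulty is in the upper bound.  Both
original proofs obtain it in Razborov's flag algebras~\cite{razborov}, from
positive semidefinite matrices found by computer.  The identity
$\pi(C_5;K_3)=24/625$ is also the headline theorem of the Lean development of
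Jeong, Park, Hyun, Oum, and Yang~\cite{lean}.  Their proof builds the theory of
flag algebras and then checks a certificate with three matrices, of orders $8$,
$6$, and $5$, using $2{,}832$ density identities.

\paragraph{A counting proof of the upper bound.}
We prove~\eqref{eq:main} directly in the given finite graph.  To each labeled
pentagon we attach four positive numbers, all equal to $n/5$ in the extremal
graph.  One count bounds the sum, over all labeled pentagons, of the reciprocal
of their product.  A second count shows that the four numbers are at most $n/5$
on average.  The inequality of arithmetic and geometric means (AM--GM) turns
these two facts into the theorem.

This outline is due to Kr\'al', Norin, and Volec~\cite{knv}.  Grzesik and
Kielak~\cite{gk} used it to prove an analogue of~\eqref{eq:main} for odd cycles
of length at least seven, but their argument does not cover the pentagon.  The
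new ingredient here is one of the four numbers.  It counts the candidates for
the vertex opposite an edge of the pentagon, and it counts each candidate only
fractionally, by the proportion of its neighbors that are adjacent to a given
end of that edge.

\paragraph{Contributions.}
The paper contains the following results.
\begin{itemize}
\item A proof of both statements in~\eqref{eq:main} that uses nothing beyond
  counting and AM--GM (Theorem~\ref{thm:main} and
  Corollary~\ref{cor:density}).  To our knowledge, it is the first proof that
  needs neither flag algebras nor a computer.
\item Short derivations, from the same lemmas, of an explicit stability bound
  for triangle-free graphs with nearly $(n/5)^5$ pentagons
  (Theorem~\ref{thm:stability}) and of the known equality case
  (Corollary~\ref{cor:equality}).
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:background} sets up notation and two consequences of
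triangle-freeness.  Section~\ref{sec:upper} is the whole proof of the upper
bound.  Section~\ref{sec:exact} derives the density, stability, and the
equality case.  Section~\ref{sec:related} compares the argument with earlier
ones, and Section~\ref{sec:conclusion} closes with what remains to be done.

\section{Background: Pentagons in Triangle-Free Graphs}
\label{sec:background}

\paragraph{Notation.}
Graphs are finite and simple.  Throughout, $G$ is a triangle-free graph whose
vertex set $V$ has size $n\ge1$, and $m:=n/5$, which need not be an integer.
For $x,y\in V$, we write $N(x)$ for the set of neighbors of $x$, and
\[
  d(x):=|N(x)|,\qquad d(x,y):=|N(x)\cap N(y)|.
\]
Indices around a pentagon are read modulo $5$.

\paragraph{Pentagons.}
A \emph{pentagon} is a cycle of length five in $G$, and $P$ denotes the number
of pentagons.  A chord would create a triangle, so $P$ is also the number of
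vertex sets inducing $C_5$.  A \emph{labeling} of a pentagon is a list
$(v_0,\dots,v_4)$ of its vertices in cyclic order.  Each pentagon has ten
labelings, so the set $\Lab$ of all labeled pentagons has size $10P$.

The upper bound uses triangle-freeness through two facts.
\begin{itemize}
\item[(T1)] Adjacent vertices have no common neighbor.
\item[(T2)] For every vertex $w\in V$ and every pentagon $C$, no two neighbors
  of $w$ are consecutive on $C$.  Hence $w$ has at most two neighbors on $C$.
\end{itemize}
In (T2), the vertex $w$ may itself lie on $C$.

\paragraph{Blow-ups.}
The \emph{blow-up of $C_5$} with disjoint parts $X_0,\dots,X_4$ has as its
edges all pairs with one end in $X_i$ and the other in $X_{i+1}$, for some $i$.

\begin{lemma}\label{lem:blowup}
A blow-up of $C_5$ is triangle-free and has exactly $\prod_i|X_i|$ pentagons,
one for each choice of a vertex from every part.
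\end{lemma}
\begin{proof}
Along a cycle, the index of the part changes by $\pm1$ at each step, and the
total change is divisible by $5$.  This is impossible in three steps.  In five
steps the total is odd, hence $\pm5$, so the cycle visits the five parts in
order.  Conversely, one vertex from each part gives a pentagon.
\end{proof}

\section{Proving the Upper Bound}
\label{sec:upper}

\subsection{The Weights}

\begin{definition}\label{def:weights}
For $y,w\in V$, let $q(y,w)$ be the fraction of the neighbors of $w$ that are
adjacent to $y$.  For an ordered pair $(x,y)$ of adjacent vertices, let
$r(x,y)$ be the sum of these fractions over all $w$ not adjacent to $x$:
\[
  q(y,w):=\frac{d(y,w)}{d(w)},
  \qquad
  r(x,y):=\sum_{w\in V\setminus N(x)}q(y,w).
\]
Here $q(y,w):=0$ if $w$ is isolated.  To a labeled pentagon
$(v_0,\dots,v_4)\in\Lab$ we attach the numbers
\[
  a_1:=\tfrac12\,d(v_0),\qquad
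  a_2:=\tfrac12\,d(v_3),\qquad
  a_3:=d(v_0,v_3),\qquad
  a_4:=2\,r(v_0,v_1).
\]
\end{definition}

All four numbers are positive.  For $a_4$, note that $v_3\notin N(v_0)$ and
that $v_2$ is a common neighbor of $v_1$ and $v_3$.

\begin{example}[The blow-up with equal parts]
Suppose that $G$ is a blow-up of $C_5$ with parts of size $m$, and that
$v_i\in X_i$ for each $i$.  Every degree is $2m$, and $d(v_0,v_3)=m$.  The
vertices contributing to $r(v_0,v_1)$ are those of $X_3$, and each contributes
$\frac12$.  Thus $a_1=a_2=a_3=a_4=m$.
\end{example}

\subsection{Summing over All Pentagons}

\begin{lemma}\label{lem:global}
$\displaystyle\sum_{\Lab}\frac{1}{a_1a_2a_3a_4}\le 10m$.
\end{lemma}
\begin{proof}
Since $10m=2n$, the claim is that
\[
  \sum_{(v_0,\dots,v_4)\in\Lab}
  \frac{1}{d(v_0)\,d(v_3)\,d(v_0,v_3)\,r(v_0,v_1)}\le n.
\]
Fix vertices $v_0,v_1,v_3$ that occur in these positions in some labeled
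pentagon.  There are at most $d(v_1,v_3)$ choices for $v_2$ and at most
$d(v_0,v_3)$ choices for $v_4$.  The terms with these $v_0,v_1,v_3$ therefore
add up to at most
\[
  \frac{1}{d(v_0)}\cdot\frac{q(v_1,v_3)}{r(v_0,v_1)}.
\]
Summing over $v_3$, which lies in $V\setminus N(v_0)$, gives at most $1/d(v_0)$
by the definition of $r$.  Summing next over $v_1\in N(v_0)$ gives at most $1$,
and summing over $v_0$ gives at most $n$.
\end{proof}

\subsection{Summing around One Pentagon}

\begin{lemma}\label{lem:local}
For every pentagon $C$, the sum of $a_1+a_2+a_3+a_4$ over the ten labelings of
$C$ is at most $40m$.
\end{lemma}
\begin{proof}
Write $C=c_0c_1c_2c_3c_4$.  Over the ten labelings, each vertex of $C$ occurs
twice as $v_0$ and twice as $v_3$.  Each pair $\{c_{i-1},c_{i+1}\}$ occurs
twice as $\{v_0,v_3\}$, and each ordered pair of consecutive vertices occurs
once as $(v_0,v_1)$.  The sum in question is thus $2(S_1+S_2+S_3)$, where
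\[
  S_1:=\sum_i d(c_i),\qquad
  S_2:=\sum_i d(c_{i-1},c_{i+1}),\qquad
  S_3:=\sum_i\bigl(r(c_i,c_{i+1})+r(c_{i+1},c_i)\bigr).
\]
Each of $S_1,S_2,S_3$ is a sum of contributions from the vertices $w\in V$.
As $8n=40m$, it suffices to show that every $w$ contributes at most $4$ in
total.

Let $w$ have $k$ neighbors on $C$.  By (T2), we have $k\le2$, and $w$
contributes $k$ to $S_1$ and $\binom k2$ to $S_2$.  By (T1), we have $q(y,w)=0$
whenever $y\in N(w)$, so the contribution of $w$ to $S_3$ is
\[
  s:=\sum_{i\,:\;c_i,\,c_{i+1}\notin N(w)}\bigl(q(c_i,w)+q(c_{i+1},w)\bigr).
\]
We bound $s$ in two ways.  First, the sum has $5-2k$ terms by (T2), and each
term is at most $1$ because $N(c_i)$ and $N(c_{i+1})$ are disjoint.  Hence
$s\le5-2k$.  Second, every neighbor of $w$ is adjacent to at most two vertices
of $C$, again by (T2).  Hence $\sum_i q(c_i,w)\le2$, and so $s\le4$.  The total
contribution of $w$ is now bounded as follows.
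\begin{center}
\begin{tabular}{ccccc}
\toprule
$k$ & to $S_1$ & to $S_2$ & to $S_3$, at most & in total, at most\\
\midrule
$0$ & $0$ & $0$ & $4$ & $4$\\
$1$ & $1$ & $0$ & $3$ & $4$\\
$2$ & $2$ & $1$ & $1$ & $4$\\
\bottomrule
\end{tabular}
\end{center}
In each case it is at most $4$, as required.
\end{proof}

\subsection{Assembling the Bound}

\begin{theorem}[Erd\H{o}s pentagon theorem]\label{thm:main}
Every triangle-free graph on $n$ vertices has at most $(n/5)^5$ pentagons.
\end{theorem}
\begin{proof}
For each labeled pentagon, AM--GM applied to five numbers with product $m^5$
gives
\[
  5m\le a_1+a_2+a_3+a_4+\frac{m^5}{a_1a_2a_3a_4}.
\]
Sum this over the $10P$ labeled pentagons.  By Lemmas~\ref{lem:local}
and~\ref{lem:global},
\[
  50mP\le 40mP+10m^6,
\]
that is, $P\le m^5$.
\end{proof}

\section{The Exact Tur\'an Density and Stability}
\label{sec:exact}

\paragraph{The Tur\'an density.}
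The blow-up supplies the matching lower bound.

\begin{corollary}\label{cor:density}
$\pi(C_5;K_3)=24/625$.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:blowup} to an $n$-vertex blow-up whose parts have size at
least $\lfloor n/5\rfloor$.  Together with Theorem~\ref{thm:main}, this gives
\[
  \lfloor n/5\rfloor^5\le\ex(n,C_5;K_3)\le(n/5)^5.
\]
After division by $\binom n5$, both bounds tend to $5!/5^5=24/625$.
\end{proof}

\paragraph{Stability.}
The number $a_3$ records how many vertices have two neighbors on a pentagon.
Keeping it apart from the other three numbers gives structural information.

\begin{theorem}\label{thm:stability}
Let $0\le\varepsilon<1$, and let $G$ be a triangle-free graph on $n\ge1$
vertices with at least $(1-\varepsilon)(n/5)^5$ pentagons.  Then one can delete
at most $\sqrt{3\varepsilon/2}\,n$ vertices from $G$ so that the remaining
graph is a spanning subgraph of a blow-up of $C_5$.
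\end{theorem}
\begin{proof}
For a pentagon $C=c_0\dots c_4$, put $X_i:=N(c_{i-1})\cap N(c_{i+1})$ and
$X(C):=\bigcup_iX_i$.  The five sets are disjoint by (T2).  Each union
$X_i\cup X_{i+2}$ lies in $N(c_{i+1})$ and is therefore independent.  So the
graph induced on $X(C)$ is a spanning subgraph of the blow-up with parts
$X_0,\dots,X_4$.  It remains to find a pentagon for which $X(C)$ is large.

Note that $P>0$.  Write the mean of $|X(C)|$ over all pentagons as
$(1-\delta)n$, where $0\le\delta<1$, and let $\bar a_j$ be the mean of $a_j$
over $\Lab$.  The mean of $a_3$ over the ten labelings of $C$ is $|X(C)|/5$.
This and Lemma~\ref{lem:local} give
\[
  \bar a_3=(1-\delta)m,\qquad \bar a_1+\bar a_2+\bar a_4\le(3+\delta)m.
\]
By Lemma~\ref{lem:global} and two uses of AM--GM over $\Lab$,
\[
  \frac mP
  \ge\frac1{10P}\sum_{\Lab}\frac1{a_1a_2a_3a_4}
  \ge\prod_{j=1}^4\Bigl(\prod_{\Lab}a_j\Bigr)^{-1/(10P)}
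  \ge\frac1{\bar a_1\bar a_2\bar a_3\bar a_4}.
\]
Since $\bar a_1\bar a_2\bar a_4\le(1+\delta/3)^3m^3$ by AM--GM, we obtain
\[
  1-\varepsilon\le\frac P{m^5}
  \le(1-\delta)\Bigl(1+\frac\delta3\Bigr)^3
  =1-\frac23\delta^2-\frac8{27}\delta^3-\frac1{27}\delta^4
  \le1-\frac23\delta^2.
\]
Thus $\delta\le\sqrt{3\varepsilon/2}$.  Choose $C$ with $|X(C)|\ge(1-\delta)n$
and delete the vertices outside $X(C)$.
\end{proof}

\paragraph{The equality case.}
Taking $\varepsilon=0$ recovers the characterization
in~\cite[Corollary~3.3]{hhknr}.

\begin{corollary}\label{cor:equality}
A triangle-free graph on $n\ge1$ vertices has exactly $(n/5)^5$ pentagons if
and only if $5$ divides $n$ and the graph is a blow-up of $C_5$ with parts of
size $n/5$.
\end{corollary}
\begin{proof}
Such a blow-up has $m^5$ pentagons by Lemma~\ref{lem:blowup}.  Conversely,
suppose that $P=m^5$.  By Theorem~\ref{thm:stability}, $G$ is a spanning
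subgraph of a blow-up $B$ with parts $X_0,\dots,X_4$, so
\[
  m^5=P\le\prod_i|X_i|\le m^5.
\]
Equality on the right forces $|X_i|=m$ for all $i$.  Equality on the left says
that every pentagon of $B$ lies in $G$.  Every edge of $B$ is on a pentagon, so
$G=B$.
\end{proof}

\section{Related Work}
\label{sec:related}

\paragraph{Flag-algebra proofs.}
Grzesik~\cite{grzesik} and Hatami et al.~\cite{hhknr} first prove the density
bound and then pass to finite graphs by blowing up.  The certificate
in~\cite{hhknr} combines four positive definite matrices with further
non-negative terms.  It is expanded over the fourteen triangle-free graphs on
five vertices, and the expansion was verified by two computer programs.  Jeong
et al.~\cite{lean} check a certificate in Lean's kernel as part of a general
formalization of flag algebras; the present paper concerns only their pentagon
theorem.  Also by flag algebras, Lidick\'y and Pfender~\cite{lp} found the
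exact maximum for every $n$, and Pikhurko, Slia\v{c}an, and Tyros~\cite{pst}
proved stability in edit distance.  The partition into the sets $X_i$ in
Section~\ref{sec:exact} is the one used in~\cite{hhknr,lp}.

\paragraph{Elementary bounds.}
Gy\H{o}ri~\cite{gyori} proved the upper bound up to a factor of about $1.03$.
According to~\cite{hhknr}, F\"uredi lowered this factor to $1.001$ in
unpublished work.  Siy's thesis~\cite{siy} notes that all solutions known in
2018 were computer-assisted and explores whether an elementary one exists.

\paragraph{Weighted counts of cycles.}
Kr\'al', Norin, and Volec~\cite{knv} showed that an $n$-vertex graph has at
most $2(n/k)^k$ induced $k$-cycles for $k\ge5$.  They weight a labeled cycle by
the probability of finding it one vertex at a time, apply AM--GM over its
labelings, and bound the contribution of each vertex of the graph.  Our two
lemmas follow that plan.  Lu, Zhang, and Zhao~\cite{lzz} recently built on the
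same count to prove the bound $(n/k)^k$ for induced $k$-cycles in triangle-free
graphs when $k$ is sufficiently large.

The closest argument to ours is that of Grzesik and Kielak~\cite{gk}.  For odd
$k\ge7$, they prove the bound $(n/k)^k$ for $k$-cycles in graphs with no
shorter odd cycle.  We take from them the order of selection, in which $v_3$
comes before $v_2$.  They pick $v_3$ uniformly among the vertices outside
$N(v_0)$ at distance two from $v_1$.  For $k=5$, a vertex can be at distance
two from the entire cycle, and it then contributes $5$ to their counterpart of
Lemma~\ref{lem:local}, where only $4$ is affordable.  Picking $v_3$ from the
same set with probability proportional to $q(v_1,v_3)$ lowers this contribution
to at most $4$.  In exchange, the degree $d(v_3)$ replaces the codegree
$d(v_1,v_3)$ in the weight.  This raises the bound for a vertex with one
neighbor on the pentagon from $\frac72$ to $4$, which is still enough.

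\section{Conclusion}
\label{sec:conclusion}

The Erd\H{o}s pentagon theorem follows from two counts and AM--GM, once the
vertex opposite an edge is weighted by the fraction $q$.  The same counts give
the extremal graph and an explicit stability bound.

Two tasks remain.  When $5$ does not divide $n$, the exact maximum is
$\prod_{i=0}^4\lfloor(n+i)/5\rfloor$~\cite{lp}, which is slightly below
$(n/5)^5$.  We have not reproved this refinement, and it would be interesting
to have an elementary proof of it.  We have also not formalized our argument.
It involves only finite sums over the vertices of one graph, so a Lean proof
along these lines would need no flag-algebra library.

\subsection*{Use of AI Assistance}
This paper and its proofs were produced by an AI model, Claude.  No step
depends on machine computation.

\end{document}
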